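# When a Bounded Rotating Minority Controls an Undirected Network of Coevolving Actions and Opinions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to reverse a consensus among $n$ individuals with coevolving actions and opinions when the committed minority, whose actions and opinions are imposed, may change over time. We assume homogeneous parameters and a nontrivial exchange of opinions. For symmetric weights, we characterize the subgraph-closed classes of graphs on which, for every fixed choice of the parameters, the number of simultaneously committed individuals can be bounded independently of $n$. They are exactly the fragmentable classes, those in which deleting an arbitrarily small fraction of the nodes leaves components of bounded size. On these networks, a static minority must have size linear in $n$. A rotating minority of bounded size succeeds with a total effort of at most $2n$, which is optimal up to a constant factor, and can then be withdrawn. For planar graphs, and for all graphs excluding a fixed minor, a bounded minority suffices whenever the two network layers are reversible with respect to a common measure. Degrees are unrestricted, and the schedule depends neither on the weights nor on the order of revisions.

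## I. Introduction

A central question in the study of social change is how many committed individuals it takes to overturn an established convention. The answer is usually expressed as a critical mass, that is, a fraction of the population. In the experiments of [2], this fraction was about one quarter. Such an answer suggests that a campaign, or an attack, needs a capacity proportional to the size of its target.

The coevolutionary model of [3], [4] allows this question to be posed when what people do may differ from what they think. Raineri, Ye, and Zino [1] introduced a permanently committed minority into this model. They gave a polynomial-time test of its success, showed that minimizing its size is NP-complete, and adapted the randomized search of [5] to place it. The first open direction they list is the design of dynamic policies. In subsequent work on broadcast inputs [6], they start from a successful static target set and release its members over time. The initial capacity is therefore still that of a static solution, and policies that recruit new individuals are left open.

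Time-varying interventions have been studied for other dynamics. Timed target sets [7] minimize the total number of seeds in threshold models. Simulations of a majority rule indicate that moving the committed agents can greatly lower the tipping point [8]. In graph searching [9] and in the curing of epidemics [10], the required capacity is governed by pathwidth and cutwidth, which are of order $\sqrt n$ already on a square grid. Local interaction is also known to accelerate the spread of a convention that has a payoff advantage and is helped by noise [11], [12]. The model of [1] has neither feature.

In this paper, we show that a capacity independent of the population size is often enough, and we determine when. The argument starts from a limitation of static control. On a sparse undirected network, part of each individual's opinion returns to them through their neighbors and supports their current action. Because of this echo, a committed group converts at most a constant multiple of its own weight. The same limit applies to a group that defends the *old* convention. Hence a campaign can skip a small set of individuals, chosen so that the rest of the network is easy to traverse, and those skipped win back only a small part of the population. Repeating the campaign eliminates the old convention at a geometric rate.

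Our contribution has three parts, all for homogeneous parameters with opinion exchange.

1. We prove the containment property just described for sparse reversible networks (Theorem 1). For symmetric weights, it gives a linear lower bound on static control sets and, on planar graphs, an approximation scheme for the joint-control version of the minimal control set problem of [1].
2. We construct open-loop schedules for reversible networks (Theorem 2). Their peak size is bounded on every class of graphs that excludes a minor (Theorem 3).
3. We prove a lower bound valid for all schedules (Theorem 4) and deduce our main result (Theorem 5). For symmetric weights, a subgraph-closed class admits a bounded peak size at every parameter value if and only if it is fragmentable.

The proofs use several classical ideas: the cut as a Lyapunov function for threshold dynamics [13], [14], sweeps along path decompositions [9], and the shifting of separators [15].

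Section II presents the model and the problems, and Section III the containment property. Section IV constructs the schedules, and Section V gives the characterization. Section VI treats lattices, and Section VII concludes.

## II. Model and Problem Statement

*Notation.* Inequalities, maxima, and minima of vectors are entrywise. We write $z\vee z'$ for the maximum of $z$ and $z'$, and $a^+=\max\{a,0\}$. The indicator vector of a set $\mathcal S$ is $\mathbf 1_{\mathcal S}$, and $\pi(\mathcal S)=\sum_{i\in\mathcal S}\pi_i$. The subgraph of $G$ induced by $\mathcal S$ is $G[\mathcal S]$.

### A. Coevolutionary model

Each individual $i\in\mathcal V=\{1,\dots,n\}$ has an action $x_i\in\{-1,+1\}$ and an opinion $y_i\in[-1,1]$. We write $z_i=(x_i,y_i)$ and $z=(x,y)$. Actions are observed through a row-stochastic matrix $A$, and opinions through a row-stochastic matrix $W$. The network is *carried by* a simple undirected graph $G$ on $\mathcal V$ if $a_{ij}=w_{ij}=0$ for all distinct nonadjacent $i,j$. Diagonal entries are allowed.

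Given parameters $\lambda_i\in(0,1)$ and $\beta_i\in(0,1]$, let

$$
\delta_i(z)=2\beta_i(1-\lambda_i)(Wy)_i+(1-\beta_i)(Ax)_i .
$$

Let $s_i(z)$ be the sign of $\delta_i(z)$, with $s_i(z)=x_i$ if $\delta_i(z)=0$. Following [1, Proposition 2], a revising individual moves to

$$
F_i(z)=\big(s_i(z),\ (1-\lambda_i)(Wy)_i+\lambda_i s_i(z)\big). \tag{1}
$$

The individuals who revise at time $t$ form the set $\mathcal R(t)$.

**Assumption 1 (Revision sequence).** For some finite $T$, every individual revises at least once in any $T$ consecutive steps.

**Assumption 2 (Homogeneous reversible network).** All individuals have the same parameters $\lambda\in(0,1)$ and $\beta\in(0,1]$. There is a positive vector $\pi$ such that $\pi_ia_{ij}=\pi_ja_{ji}$ and $\pi_iw_{ij}=\pi_jw_{ji}$ for all $i,j$.

**Remark 1.** Assumption 2 covers two standard cases. In a *symmetric network*, $A$ and $W$ are symmetric, possibly different, and we take $\pi=\mathbf 1$. In the second case, $A=W$ is the row normalization of any weighted undirected graph, and $\pi_i$ is the weighted degree of $i$.

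Both assumptions are in force unless stated otherwise. We set

$$
\rho=1-\lambda,\qquad \theta=\frac{2\beta\rho}{2\beta\rho+1-\beta}\in(0,1].
$$

Thus $\delta_i(z)$ has the sign of $\theta(Wy)_i+(1-\theta)(Ax)_i$.

### B. Controlled dynamics and problem statement

A *schedule* is a sequence of sets $\mathcal C(1),\mathcal C(2),\ldots\subseteq\mathcal V$. Starting from $x(0)=y(0)=-\mathbf 1$, the state evolves as

$$
z_i(t+1)=\begin{cases}(1,1)& i\in\mathcal C(t+1),\\ F_i(z(t))& i\in\mathcal R(t)\setminus\mathcal C(t+1),\\ z_i(t)&\text{otherwise.}\end{cases} \tag{2}
$$

A constant schedule is the joint control of [1]. A released individual follows (1) again and may revert at the next revision. A finite schedule is understood to continue with empty sets.

A schedule is *effective* if, for every revision sequence satisfying Assumption 1, $x(t)=\mathbf 1$ for all large $t$. Its *peak* is $\max_t|\mathcal C(t)|$, and its *effort* is $\sum_t|\mathcal C(t)|$. We denote by $\kappa$ the least peak of an effective schedule, and by $\kappa_0$ the least peak of an effective constant schedule. The minimal control set problem of [1], with unrestricted joint control, asks for $\kappa_0$.

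**Problem 1 (Schedule design).** Construct an effective finite schedule with a small peak.

**Problem 2 (Structural characterization).** Determine the classes of graphs on which $\kappa$ is bounded independently of $n$.

## III. Main Properties of the Controlled Dynamics

The map $F$ is nondecreasing and satisfies $F(-z)=-F(z)$. Moreover, $F_i$ depends only on the states of $i$ and its neighbors in $G$. We call a state $z$ *self-sustaining* if $F(z)\ge z$.

**Lemma 1.** *If $z$ and $z'$ are self-sustaining, so is $z\vee z'$. If $z$ is self-sustaining and $z(t_0)\ge z$, then $z(t)\ge z$ for all $t\ge t_0$, under any schedule.*

*Proof.* We have $F(z\vee z')\ge F(z)\vee F(z')\ge z\vee z'$. If $z(t)\ge z$, each of the three values in (2) is at least $z_i$. ∎

For a positive integer $d$, we call the network *$d$-sparse* if the following holds. Every $\mathcal U\subseteq\mathcal V$ has a subset $\mathcal U_0$, with $\pi(\mathcal U_0)\le\pi(\mathcal U)/8$, such that $\mathcal U\setminus\mathcal U_0$ can be ordered with each node preceded by fewer than $d$ of its neighbors. Planar networks are $6$-sparse, and networks of maximum degree $\Delta$ are $(\Delta+1)$-sparse. Define

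$$
\sigma=\frac{\lambda\rho}{64d},\qquad \Gamma=\frac{2}{\theta\lambda\sigma^2}=\frac{2^{13}d^2}{\theta\lambda^3\rho^2}. \tag{3}
$$

Let $\bar z$ be the state with $\bar z_i=(1,1-2\sigma)$ for all $i$. The next result, proved in Appendix A, limits the reach of any group that holds the old convention.

**Theorem 1 (Containment).** *Consider a $d$-sparse network under Assumption 2. For every $\mathcal Z\subseteq\mathcal V$, there are a set $\widehat{\mathcal Z}\supseteq\mathcal Z$ and a self-sustaining state $z^{\mathcal Z}\le\bar z$ such that*

$$
z^{\mathcal Z}_i=(-1,-1)\ \text{ for } i\in\mathcal Z,\qquad z^{\mathcal Z}_i=\bar z_i\ \text{ for } i\notin\widehat{\mathcal Z},\qquad \pi(\widehat{\mathcal Z})\le\Gamma\,\pi(\mathcal Z).
$$

Exchanging the two conventions turns this into a limit on the controller.

**Corollary 1.** *In the setting of Theorem 1, the individuals ever committed by an effective schedule have total weight at least $\pi(\mathcal V)/\Gamma$. In particular, on a symmetric $d$-sparse network, $\kappa_0\ge n/\Gamma$ and every effective schedule has effort at least $n/\Gamma$.*

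*Proof.* Let $\mathcal Z=\bigcup_t\mathcal C(t)$. The state $-z^{\mathcal Z}$ equals $(1,1)$ on $\mathcal Z$ and satisfies $F(-z^{\mathcal Z})\le-z^{\mathcal Z}$. By induction, $z(t)\le-z^{\mathcal Z}$ for all $t$. Nobody outside $\widehat{\mathcal Z}$ ever plays $+1$, so $\widehat{\mathcal Z}=\mathcal V$. ∎

Combined with the separator method of Lipton and Tarjan [16], this bound gives an approximation guarantee for the static problem. The proof is in Appendix B.

**Corollary 2.** *Fix rational $\lambda\in(0,1)$, $\beta\in(0,1]$, and $\varepsilon>0$. On planar networks with symmetric, irreducible, rational $A$ and $W$, an effective static control set of size at most $(1+\varepsilon)\kappa_0$ can be computed in polynomial time.*

**Remark 2.** For general weights, Theorem 1 needs opinion exchange. At $\lambda=1$ and $\beta<1$, the model is a weighted majority rule. Take a path whose edge weights lie in $[1,2]$ and strictly decrease from one end. Committing that end converts the entire path.

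## IV. Schedule Design

A *path decomposition* of $G[\mathcal P]$ is a sequence of sets $\mathcal B_1,\dots,\mathcal B_m$, called bags, with union $\mathcal P$. Every edge of $G[\mathcal P]$ must lie in some bag, and the bags containing any given node must be consecutive. To *sweep* $\mathcal P$ is to commit these bags one after another. Repeating a bag preserves the definition, so a sweep may be arbitrarily slow.

We say that the trajectory is *settled outside* $\mathcal Y$ at time $t$ if $z(t)\ge z$ for some self-sustaining $z\le\bar z$ that equals $\bar z$ outside $\mathcal Y$. By Lemma 1, everyone outside $\mathcal Y$ then plays $+1$ forever. Every trajectory is settled outside $\mathcal V$, because the all-$(-1)$ state is self-sustaining.

**Lemma 2.** *In the setting of Theorem 1, suppose that the trajectory is settled outside $\mathcal Y$ and that $\mathcal P$ is then swept. At the end of the sweep, it is settled outside $\mathcal Y\cap\widehat{\mathcal Z}$, where $\mathcal Z=\mathcal Y\setminus\mathcal P$.*

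*Proof.* Let $z$ witness the hypothesis at time $t_0$, and let $\mathcal C(t_0+s)=\mathcal B_s$ for $s=1,\dots,m$. Put $z'=z\vee z^{\mathcal Z}$. This state is self-sustaining, is at most $\bar z$, and equals $\bar z$ outside $\mathcal Y\cap\widehat{\mathcal Z}$. It remains to show that $z(t_0+m)\ge z'$.

We have $z'=z$ on $\mathcal Z$, where $z^{\mathcal Z}$ is minimal, and outside $\mathcal Y$, where $z=\bar z$. So $z'=z$ outside $\mathcal P$. Lemma 1 gives $z(t)\ge z'$ outside $\mathcal P$ for all $t\ge t_0$.

We prove by induction that $z(t_0+s)\ge z'$ on $\mathcal S_s=\mathcal B_1\cup\dots\cup\mathcal B_s$. This is immediate for currently committed nodes, and hence for $s=1$. Let $i\in\mathcal S_s\setminus\mathcal B_{s+1}$. This node appears in no later bag, so each of its neighbors lies in $\mathcal S_s$ or outside $\mathcal P$. Therefore

$$
F_i(z(t_0+s))\ge F_i(z')\ge z'_i ,
$$

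and $z_i(t_0+s+1)\ge z'_i$ whether or not $i$ revises. ∎

For $\varepsilon>0$, let $p(\varepsilon)$ be the least positive integer with the following property. Every $\mathcal Y\subseteq\mathcal V$ has a subset $\mathcal Z$, with $\pi(\mathcal Z)\le\varepsilon\pi(\mathcal Y)$, such that $G[\mathcal Y\setminus\mathcal Z]$ has a path decomposition with bags of at most $p(\varepsilon)$ nodes.

Every network is $p(1/8)$-sparse. Indeed, if the nodes are ordered by their first bag, the earlier neighbors of a node all belong to its first bag.

**Algorithm 1 (Rotating schedule).** The input is a $d$-sparse network and an integer $k\ge p(1/(2\Gamma))$. Start with $\mathcal Y=\mathcal V$ and an empty schedule. While $\mathcal Y\neq\emptyset$:

1. Choose $\mathcal Z\subseteq\mathcal Y$ with $\pi(\mathcal Z)\le\pi(\mathcal Y)/(2\Gamma)$, and a path decomposition of $G[\mathcal Y\setminus\mathcal Z]$ with bags of at most $k$ nodes.
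2. Append these bags to the schedule.
3. Replace $\mathcal Y$ by $\mathcal Y\cap\widehat{\mathcal Z}$.

**Theorem 2.** *On a $d$-sparse network under Assumptions 1 and 2,*

$$
\kappa\le p\big(1/(2\Gamma)\big).
$$

*Algorithm 1 returns an effective schedule with peak at most $k$ and at most $1+\log_2(\pi(\mathcal V)/\min_i\pi_i)$ sweeps. From its last step onward, $x(t)=\mathbf 1$ without further control, and $y(t)\to\mathbf 1$. This holds from every initial state.*

*Proof.* By Lemma 2, the trajectory is settled outside the current $\mathcal Y$ after each sweep. Each iteration at least halves $\pi(\mathcal Y)$, since $\pi(\widehat{\mathcal Z})\le\Gamma\pi(\mathcal Z)\le\pi(\mathcal Y)/2$. So $\mathcal Y$ is empty after the stated number of sweeps, and $x(t)=\mathbf 1$ from then on. By (1), $\max_i(1-y_i(t))$ then contracts by a factor of at most $\rho$ every $T$ steps. ∎

On graphs that exclude a minor, the sweeps can be chosen without knowing the weights. We use the following known result.

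**Fact ([17, Corollary 32]; [18, Section 9]).** For each $q$, there is a function $f$ with the following property. For every $K_q$-minor-free graph $G$ and every integer $a\ge2$, there is a random node set $\mathcal X$ such that $\mathbb P[i\in\mathcal X]\le1/a$ for all $i$, and $G-\mathcal X$ always has treedepth at most $f(a)$. For planar graphs, one can take $f(a)=O(a^3\log a)$.

A graph of treedepth at most $f(a)$ has a path decomposition with bags of at most $f(a)$ nodes. The bags are the root-to-leaf paths of an elimination forest, in depth-first order.

**Theorem 3.** *For every $q$, $\lambda\in(0,1)$, and $\beta\in(0,1]$, there is an integer $k$ such that the following holds. Every $K_q$-minor-free graph $G$ has a periodic schedule of peak at most $k$ that is effective for all networks carried by $G$ that satisfy Assumption 2 with these parameters. The schedule can be stopped after $1+\lfloor\log_2(\pi(\mathcal V)/\min_i\pi_i)\rfloor$ periods. For planar graphs, $k=O(\Lambda^3\log\Lambda)$, where $\Lambda=1/(\theta\lambda^3\rho^2)$.*

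*Proof.* For any $\pi$ and $\mathcal Y$, some outcome of $\mathcal X$ satisfies $\pi(\mathcal X\cap\mathcal Y)\le\pi(\mathcal Y)/a$, by averaging. Thus $p(1/a)\le f(a)$ for every $\pi$, and all the networks considered are $f(8)$-sparse.

Define $\Gamma$ with $d=f(8)$, and let $a=\lceil2\Gamma\rceil$ and $k=f(a)$. List the possible outcomes of $\mathcal X$ as $\mathcal X_1,\mathcal X_2,\dots$. One period sweeps each $\mathcal V\setminus\mathcal X_j$ in turn.

Suppose that the trajectory is settled outside $\mathcal Y$ when a period starts. Choose $j$ with $\pi(\mathcal X_j\cap\mathcal Y)\le\pi(\mathcal Y)/a$. By Lemma 1, the trajectory is still settled outside $\mathcal Y$ when the $j$th sweep starts. By Lemma 2, it is afterwards settled outside a set of weight at most $\pi(\mathcal Y)/2$. The conclusion follows as in Theorem 2. ∎

**Remark 3 (Robustness).** Exact homogeneity and reversibility are not needed. Take a reference network as in Theorem 1 and a second network, possibly directed and heterogeneous, carried by the same graph. Define $\theta_i$ from $(\lambda_i,\beta_i)$ as above. Suppose that $|\lambda_i-\lambda|$, $|\theta_i-\theta|$, and the $\ell^1$ distances between corresponding rows of the matrices are all at most $\theta\lambda\sigma/4$. Appendix A shows that the states $z^{\mathcal Z}$ remain self-sustaining. The same schedules therefore remain effective.

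**Remark 4 (Unweighted majority).** The method also covers the classical majority rule, with $\lambda=1$, $\beta<1$, and equal weights on all neighbors. Assume there are no isolated nodes, let $\pi_i$ be the degree of $i$, and suppose that every subgraph has at most $d\ge1$ times as many edges as nodes.

Grow $\widehat{\mathcal Z}$ from $\mathcal Z$ by adding, as long as possible, a node with a strict majority of its neighbors inside. Each addition reduces the number of leaving edges. If $b$ edges leave the final set, then $b+|\widehat{\mathcal Z}\setminus\mathcal Z|\le\pi(\mathcal Z)$, and so

$$
\pi(\widehat{\mathcal Z})\le2d|\widehat{\mathcal Z}|+b\le4d\,\pi(\mathcal Z).
$$

The state equal to $(-1,-1)$ on $\widehat{\mathcal Z}$ and $(1,1)$ elsewhere is self-sustaining. This gives Theorem 1 with $\sigma=0$ and $\Gamma=4d$. In particular, a rotating minority of absolutely bounded size reverses majority dynamics on every such planar graph.

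## V. Structural Characterization

We first identify an obstruction. If all small groups draw a fixed share of their opinions from outside, and $\lambda$ is small, the effect of a small minority dissipates faster than it accumulates. The proof is in Appendix C.

**Theorem 4.** *Consider a homogeneous symmetric network with $\theta>1/2$, and put $\tau=1-1/(2\theta)$. Let $N\ge1$ be an integer, and let $h\in(0,1]$ satisfy $h^2\ge8\lambda/\tau$. If*

$$
\sum_{i\in\mathcal S,\ j\notin\mathcal S}w_{ij}\ge h|\mathcal S|\qquad\text{whenever }|\mathcal S|\le N, \tag{4}
$$

*then $\kappa>\tau^2\lambda N/12$.*

The proof examines a single run with synchronous revisions, so it also applies to feedback policies. On expanders, one can take $N=\lfloor n/2\rfloor$ with $h$ fixed. For $\beta>1/3$ and small fixed $\lambda$, rotation then saves at most a constant factor.

A class of graphs is *fragmentable* (see [19]), or hyperfinite, if for every $\varepsilon>0$ there is an integer $c(\varepsilon)$ with the following property. From every $n$-node graph in the class, one can delete at most $\varepsilon n$ nodes so that all remaining components have at most $c(\varepsilon)$ nodes. Subgraph-closed classes with balanced separators of size $O(n^{1-\alpha})$, for some $\alpha>0$, are fragmentable [16], [17, Theorem 3]. Examples are planar graphs and subgraphs of lattices of any fixed dimension.

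We can now state the main result, proved in Appendix D. It requires no bound on degrees.

**Theorem 5.** *Let $\mathscr G$ be a class of graphs closed under taking subgraphs, and consider the homogeneous symmetric networks carried by its members. The following are equivalent.*

*i) The class $\mathscr G$ is fragmentable.*

*ii) For every $\lambda\in(0,1)$ and $\beta\in(0,1]$, $\kappa$ is bounded over all these networks.*

*iii) For some $\beta>1/3$ and each sufficiently small $\lambda>0$, $\kappa$ is bounded over those networks in which $A=W$ is irreducible.*

*When these conditions hold, a bounded peak is achieved by a schedule whose duration and effort are both at most $2n$. Moreover, $\kappa_0$ and the effort of every effective schedule are at least $n/\Gamma$, where $\Gamma$ is given by (3) with $d=c(1/8)$.*

On a fragmentable class, a positive fraction of the population must therefore be approached at some time, whatever the policy. A bounded number of individuals at a time is nevertheless enough, and this restriction costs only a constant factor in effort.

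If the revision window is known, the controller need not impose opinions. Under *action control*, a committed individual plays $+1$ and, when revising, moves to the opinion $\rho(Wy)_i+\lambda$. The following is proved in Appendix E.

**Proposition 1.** *Consider a homogeneous symmetric network carried by a graph in a fragmentable subgraph-closed class. Hold each set of the schedule of Theorem 5 for $T\lceil2/(\lambda\sigma)\rceil$ steps, using action control only. For every revision sequence with window $T$, $x(t)=\mathbf 1$ from the end of the schedule onward.*

## VI. Case Study

Consider the lattice $\{1,\dots,\ell\}^D$ with $A=W=I-L/(2D)$, where $L$ is the graph Laplacian. This network is symmetric and $(2D+1)$-sparse.

For $D=2$, the schedule is explicit. Let $a=\lceil2\Gamma\rceil$, and skip the rows congruent to $j$ modulo $a$. The other rows form strips of height less than $a$. Order each strip column by column, and slide a window of $a$ consecutive nodes along it. Repeat for $j=1,\dots,a$. By the proof of Theorem 3, at most $1+\log_2n$ such periods reverse the consensus. For fixed parameters, the policies compare as follows.

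| Policy on the square grid | Peak |
|---|---|
| Optimal static minority | $\Theta(n)$ |
| Static solution followed by gradual release | $\Theta(n)$ |
| One sweep of the whole grid | $\Theta(\sqrt n)$ |
| Repeated sweeps that skip rows | $O(1)$ |

For $D\ge3$, the example shows that the bound must depend on $\lambda$. Fix $\beta>1/3$, take $\lambda$ small, and let

$$
h=\sqrt{8\lambda/\tau},\qquad N=\lfloor(2Dh)^{-D}\rfloor,\qquad \ell>N .
$$

By the Loomis–Whitney inequality, a set $\mathcal S$ meets at least $|\mathcal S|^{1-1/D}$ lattice lines in some coordinate direction. If $|\mathcal S|\le N$, each of these lines contains an edge leaving $\mathcal S$. Hence (4) holds.

For an upper bound, delete every $a$th coordinate hyperplane in each direction, with a uniformly random offset. Averaging gives $p(D/a)\le a^D$. Theorems 2 and 4 yield

$$
c_1\lambda^{1-D/2}\le\kappa\le c_2\lambda^{-3D},
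$$

where $c_1,c_2>0$ depend only on $D$ and $\beta$.

## VII. Conclusion

For homogeneous symmetric networks, fragmentability of a subgraph-closed class determines whether a bounded rotating minority can reverse a consensus at every parameter value. On graphs excluding a minor, the positive result extends to all weights with a common reversible measure. Consequently, a large minimal static control set does not certify that a network is robust against an adversary who can change targets.

Several questions remain. The constants in (3) are large and have not been optimized, so the results describe scaling with $n$ and give no useful bound for small communities. The necessity in Theorem 5 uses small values of $\lambda$, and we do not have a characterization at one fixed parameter pair. We also do not know the exact condition for general reversible weights, or what happens far from homogeneity and reversibility.

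## Appendix

### A. Proof of Theorem 1

We use the coordinates $u=(\mathbf 1-x)/2\in\{0,1\}^n$ and $v=(\mathbf 1-y)/2\in[0,1]^n$. Put

$$
g=\theta Wv+(1-\theta)Au .
$$

Then $\delta_i$ has the sign of $1/2-g_i$. A revision that produces the action coordinate $u_i'$ produces the opinion coordinate $\rho(Wv)_i+\lambda u_i'$. Hence a state is self-sustaining if

$$
g_i\le\tfrac12\ \text{ whenever }u_i=0,\qquad v\ge\rho Wv+\lambda u. \tag{5}
$$

Define

$$
M=(I-\rho W)^{-1}=\sum_{m\ge0}\rho^mW^m,\qquad K=(1-\theta)A+\theta\lambda WM .
$$

The matrix $K$ is stochastic and satisfies $\pi_ik_{ij}=\pi_jk_{ji}$. Also, $\pi^\top W=\pi^\top$ and $\pi^\top M=\pi^\top/\lambda$. For $\mathcal U\subseteq\mathcal V$, let

$$
J(\mathcal U)=\sum_{i\in\mathcal U}\pi_i\Big(k_{ii}+\sum_{j\notin\mathcal U}k_{ij}\Big)=\pi(\mathcal U)-\sum_{i,j\in\mathcal U,\ i\ne j}\pi_ik_{ij}.
$$

This is the weight of the cut around $\mathcal U$ plus the diagonal terms, which represent the echo.

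**Step 1: a lower bound on $J$.** We show that

$$
J(\mathcal U)\ge8\theta\sigma\,\pi(\mathcal U)\qquad\text{for every }\mathcal U. \tag{6}
$$

Let

$$
E_1=\sum_{i\in\mathcal U,\ j\notin\mathcal U}\pi_iw_{ij},\qquad E_2=\sum_{i,j\in\mathcal U}\pi_iw_{ij}^2 .
$$

Entrywise, $K\ge\theta\lambda\rho(W+W^2)$. Since $\pi_iw_{ij}w_{ji}=\pi_jw_{ji}^2$, we obtain $J(\mathcal U)\ge\theta\lambda\rho(E_1+E_2)$.

Take $\mathcal U_0$ and an order $\preceq$ on $\mathcal U\setminus\mathcal U_0$ as in the definition of $d$-sparsity. Write

$$
\pi(\mathcal U)=E_1+\sum_{i,j\in\mathcal U}\pi_iw_{ij}.
$$

In the last sum, the pairs that meet $\mathcal U_0$ contribute at most $2\pi(\mathcal U_0)\le\pi(\mathcal U)/4$. By reversibility, the other pairs contribute at most

$$
2\sum_{i\in\mathcal U\setminus\mathcal U_0}\pi_i\sum_{j\preceq i}w_{ij}\le\frac{\pi(\mathcal U)}2+2dE_2 .
$$

Here each inner sum has at most $d$ nonzero terms, and we applied $w\le1/(4d)+dw^2$ to each of them. Thus $\pi(\mathcal U)/4\le E_1+2dE_2$, so $E_1+E_2\ge\pi(\mathcal U)/(8d)$. This proves (6).

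**Step 2: the actions.** Put $\psi=\theta WM\mathbf 1_{\mathcal Z}\ge0$, so that $\pi^\top\psi=\theta\pi(\mathcal Z)/\lambda$. Start with $\mathcal U=\mathcal Z$. As long as some $i\notin\mathcal U$ satisfies

$$
(K\mathbf 1_{\mathcal U})_i+\psi_i>\tfrac12-2\theta\sigma, \tag{7}
$$

add one such node to $\mathcal U$. This changes $J$ by

$$
\pi_i\big(1-2(K\mathbf 1_{\mathcal U})_i\big)<\pi_i(2\psi_i+4\theta\sigma).
$$

Since $J(\mathcal Z)\le\pi(\mathcal Z)$, the final set satisfies

$$
8\theta\sigma\,\pi(\mathcal U)\le J(\mathcal U)\le\Big(1+\frac{2\theta}\lambda\Big)\pi(\mathcal Z)+4\theta\sigma\,\pi(\mathcal U).
$$

Therefore

$$
\pi(\mathcal U)\le\frac{3}{4\theta\lambda\sigma}\,\pi(\mathcal Z). \tag{8}
$$

We set $u=\mathbf 1_{\mathcal U}$.

**Step 3: the opinions.** We localize the opinions by a truncation similar to the one used for approximate PageRank vectors [20]. The map

$$
\Phi(v)=\max\Big\{\sigma\mathbf 1,\ \mathbf 1_{\mathcal Z},\ \rho Wv+\lambda u+\tfrac{\lambda\sigma}2\mathbf 1\Big\}
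$$

is nondecreasing and is a contraction of $\mathbb R^n$ in the maximum norm. Let $\hat v$ be its fixed point, and define

$$
v=\min\{\hat v,\mathbf 1\},\qquad \widehat{\mathcal Z}=\{i:\hat v_i>\sigma\}.
$$

Let $z^{\mathcal Z}$ be the state with coordinates $(u,v)$.

We have $v\ge\sigma\mathbf 1$, so $z^{\mathcal Z}\le\bar z$. On $\mathcal Z$, we have $u_i=v_i=1$. For $i\in\mathcal U$, we have $\hat v_i\ge\rho\sigma+\lambda>\sigma$. Hence $\mathcal Z\subseteq\mathcal U\subseteq\widehat{\mathcal Z}$, and $z^{\mathcal Z}=\bar z$ outside $\widehat{\mathcal Z}$.

By construction, for every $i$,

$$
v_i=1\qquad\text{or}\qquad v_i\ge\rho(Wv)_i+\lambda u_i+\lambda\sigma/2. \tag{9}
$$

Either alternative gives the second condition in (5).

To check the first condition, let $\tilde v=\sigma\mathbf 1+M(\lambda u+\mathbf 1_{\mathcal Z})$. This vector dominates $\sigma\mathbf 1$ and $\mathbf 1_{\mathcal Z}$, and it satisfies

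$$
\tilde v=\rho W\tilde v+\lambda u+\mathbf 1_{\mathcal Z}+\lambda\sigma\mathbf 1 .
$$

So $\Phi(\tilde v)\le\tilde v$, and iterating $\Phi$ gives $v\le\hat v\le\tilde v$. Since (7) fails for every $i\notin\mathcal U$,

$$
g_i\le\theta\sigma+(Ku)_i+\psi_i\le\tfrac12-\theta\sigma\qquad\text{whenever }u_i=0. \tag{10}
$$

Thus $z^{\mathcal Z}$ is self-sustaining.

**Step 4: the weight of $\widehat{\mathcal Z}$.** Let $r=\hat v-\sigma\mathbf 1\ge0$. Outside $\widehat{\mathcal Z}$, we have $r_i=0$. For $i\in\widehat{\mathcal Z}$, either $r_i=\rho(Wr)_i+\lambda u_i-\lambda\sigma/2$, or $i\in\mathcal Z$ and $r_i=1-\sigma$. In all cases,

$$
r\le\rho Wr+\lambda u+\mathbf 1_{\mathcal Z}-\tfrac{\lambda\sigma}2\mathbf 1_{\widehat{\mathcal Z}} .
$$

Multiplying by $\pi^\top$ and using $\pi^\top r\ge0$ gives

$$
\tfrac{\lambda\sigma}2\,\pi(\widehat{\mathcal Z})\le\lambda\pi(\mathcal U)+\pi(\mathcal Z).
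$$

By (8) and $\theta\sigma\le1/4$,

$$
\pi(\widehat{\mathcal Z})\le\Big(\frac3{2\theta\lambda\sigma^2}+\frac2{\lambda\sigma}\Big)\pi(\mathcal Z)\le\Gamma\pi(\mathcal Z).\qquad∎
$$

For Remark 3, the perturbation changes each of $g_i$ and $\rho(Wv)_i+\lambda u_i$ by at most $\theta\lambda\sigma/2$. The margins in (9) and (10) absorb these changes, and the case $v_i=1$ needs no margin. Lemmas 1 and 2 then apply unchanged, since they use only monotonicity, locality, and the states $z^{\mathcal Z}$.

### B. Proof of Corollary 2

Take $d=6$. By [16], one can find in polynomial time a set $\mathcal Z$ of at most $\varepsilon n/\Gamma$ nodes whose deletion leaves components of size bounded in terms of $\Gamma/\varepsilon$. For each component $\mathcal Q$, use enumeration to find a smallest $\mathcal S_{\mathcal Q}\subseteq\mathcal Q$ such that $(\mathcal V\setminus\mathcal Q)\cup\mathcal S_{\mathcal Q}$ is an effective static set. Effectiveness of a static set is decidable in polynomial time by the iteration of linear systems and threshold tests in [1, Section IV].

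When $\mathcal Z$ is committed, the components evolve independently. Hence $\mathcal Z\cup\bigcup_{\mathcal Q}\mathcal S_{\mathcal Q}$ is effective.

If $\mathcal C^*$ is an optimal static set, monotonicity shows that $\mathcal C^*\cap\mathcal Q$ is an admissible choice for $\mathcal S_{\mathcal Q}$. The output therefore has at most $\kappa_0+\varepsilon n/\Gamma$ nodes. By Corollary 1, this is at most $(1+\varepsilon)\kappa_0$. ∎

### C. Proof of Theorem 4

We first recall the local Cheeger inequality. Let $1\le|\mathcal S|\le N$. The principal submatrix $W_{\mathcal S}$ is symmetric and nonnegative, so its operator norm is its Perron eigenvalue $\mu$. Let $f\ge0$ be a corresponding unit eigenvector, extended by zero. Apply (4) to the level sets of $f^2$ and then use the Cauchy–Schwarz inequality:

$$
h\le\tfrac12\sum_{i,j}w_{ij}|f_i^2-f_j^2|\le\sqrt{(1-\mu)(1+\mu)} .
$$

With $\gamma=2\lambda/\tau\le h^2/4$, this gives

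$$
\|W_{\mathcal S}\|_2\le1-h^2/2\le1-2\gamma. \tag{11}
$$

Consider a schedule of peak $k\le\tau^2\lambda N/12$, and let $\mathcal R(t)=\mathcal V$ for all $t$. Put

$$
\xi=\frac{\mathbf 1+x}2,\qquad \eta=\frac{\mathbf 1+y}2,\qquad r=\Big(\eta-\frac\tau2\mathbf 1\Big)^+ .
$$

Suppose that $i\notin\mathcal C(t+1)$ and $\xi_i(t+1)=1$. Then $\theta(W\eta(t))_i+1-\theta\ge1/2$. So $(W\eta(t))_i\ge\tau$, and hence $(Wr(t))_i\ge\tau/2$. For every $i\notin\mathcal C(t+1)$, we therefore have

$$
\xi_i(t+1)\le\frac2\tau(Wr(t))_i,\qquad r_i(t+1)\le(1+\gamma)(Wr(t))_i. \tag{12}
$$

The second inequality follows from the first and from $\eta_i(t+1)=\rho(W\eta(t))_i+\lambda\xi_i(t+1)$.

We prove by induction that

$$
\|r(t)\|_2^2\le\frac k\gamma,\qquad\|\eta(t)\|_1\le\frac{3k}{\tau\lambda}. \tag{13}
$$

Both vectors vanish at $t=0$. Assume (13) at time $t$. By (12) and $\|W\|_2\le1$, the number of uncommitted individuals playing $+1$ at time $t+1$ is at most

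$$
\frac4{\tau^2}\cdot\frac k\gamma=\frac{2k}{\tau\lambda}.
$$

Since $W$ is doubly stochastic,

$$
\|\eta(t+1)\|_1\le\rho\,\frac{3k}{\tau\lambda}+\frac{2k}\tau+k\le\frac{3k}{\tau\lambda}.
$$

The supports of $r(t)$ and $r(t+1)$ thus each have at most $6k/(\tau^2\lambda)\le N/2$ nodes. We apply (11) to their union, if it is nonempty. Committed individuals contribute at most $k$ to $\|r(t+1)\|_2^2$, so (12) gives

$$
\|r(t+1)\|_2^2\le(1+\gamma)^2(1-2\gamma)^2\frac k\gamma+k\le(1-\gamma)\frac k\gamma+k=\frac k\gamma .
$$

This completes the induction.

At every time, at most $k+2k/(\tau\lambda)<N$ individuals play $+1$. Condition (4) fails for $\mathcal S=\mathcal V$, so $N<n$. The schedule is not effective. ∎

### D. Proof of Theorem 5

**i) implies ii) and the final assertions.** Here $\pi=\mathbf 1$, and every induced subgraph belongs to $\mathscr G$. The components of a graph, listed in any order, form a path decomposition. Hence $p(\varepsilon)\le c(\varepsilon)$, and the network is $c(1/8)$-sparse.

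Run Algorithm 1 with $k=c(1/(2\Gamma))$, taking the components of $G[\mathcal Y\setminus\mathcal Z]$ as bags. A sweep has duration and effort at most $|\mathcal Y|$, and $|\mathcal Y|$ at least halves after each sweep. Both totals are therefore at most $2n$. The lower bounds follow from Corollary 1.

**ii) implies iii).** This is immediate.

**iii) implies i).** We first establish the following property.

> (∗) For each $h\in(0,1]$, there is a positive integer $N(h)$ such that the following holds for every integer $\Delta\ge1$. Every nonempty $H\in\mathscr G$ of maximum degree at most $\Delta$ has a node set $\mathcal S$, with $1\le|\mathcal S|\le N(h)$, that is left by fewer than $h\Delta|\mathcal S|$ edges.

As $\lambda\to0$, we have $\tau\to(3\beta-1)/(4\beta)>0$. So we can fix $\lambda$ such that iii) applies, $\theta>1/2$, and $8\lambda/\tau\le h^2$. Let $k\ge1$ bound $\kappa$ at these parameters, and put $N(h)=\lceil12k/(\tau^2\lambda)\rceil$.

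On a component of $H$ with Laplacian $L$, take $A=W=I-L/\Delta$. This matrix is symmetric, stochastic, and irreducible. By Theorem 4, condition (4) must fail for $N=N(h)$, which proves (∗). Note that $N(h)$ does not depend on $\Delta$.

Now fix $\varepsilon\in(0,1)$ and a graph $G\in\mathscr G$ with $n$ nodes.

*Reduction to bounded degree.* Let $\Delta=\lceil8N(\varepsilon/8)/\varepsilon\rceil$. Let $H$ be an edge-maximal spanning subgraph of $G$ with maximum degree at most $\Delta$, and let $\mathcal Z_1$ be its set of nodes of degree $\Delta$. By maximality, every edge of $G$ missing from $H$ meets $\mathcal Z_1$. So $G-\mathcal Z_1$ has maximum degree at most $\Delta$.

Suppose that $|\mathcal Z_1|>\varepsilon n/2$. Then $H$ has more than $\varepsilon\Delta n/4$ edges. Repeatedly deleting nodes of degree at most $\varepsilon\Delta/4$ leaves a nonempty graph $H'\in\mathscr G$ with minimum degree greater than $\varepsilon\Delta/4$. In $H'$, every set $\mathcal S$ with $|\mathcal S|\le N(\varepsilon/8)\le\varepsilon\Delta/8$ is left by at least $\varepsilon\Delta|\mathcal S|/8$ edges. This contradicts (∗). Hence $|\mathcal Z_1|\le\varepsilon n/2$.

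*Fragmentation.* Apply (∗) to $G-\mathcal Z_1$ with $h=\varepsilon/(2\Delta)$. It gives a nonempty set $\mathcal S$ of at most $N(h)$ nodes with fewer than $\varepsilon|\mathcal S|/2$ outside neighbors. Put these neighbors in a set $\mathcal Z_2$, remove them together with $\mathcal S$, and repeat on the remaining graph until it is empty.

The sets $\mathcal S$ are disjoint, so $|\mathcal Z_2|\le\varepsilon n/2$. Each component of $G-(\mathcal Z_1\cup\mathcal Z_2)$ lies in one of them. Thus $\mathscr G$ is fragmentable, with $c(\varepsilon)=N(\varepsilon/(2\Delta))$. ∎

### E. Proof of Proposition 1

Under action control, the new state of a committed individual is at least what it would be without commitment. So Lemma 1 still holds. It remains to prove Lemma 2 when the bags are the components of $G[\mathcal P]$.

In Algorithm 1, the state $z'$ of that lemma is a maximum of states given by Theorem 1. Its opinion coordinate $v'$ is therefore a minimum of vectors satisfying (9). For each $i$, either $v_i'=1$ or $v_i'\ge\rho(Wv')_i+\lambda\sigma/2$.

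Suppose that a component $\mathcal Q$ is committed. Its outside neighbors are not in $\mathcal P$, so they satisfy $z_j(t)\ge z_j'$. Let

$$
e(t)=\max_{i\in\mathcal Q}\,(v_i(t)-v_i')^+\le1 .
$$

A revising $i\in\mathcal Q$ obtains

$$
v_i(t+1)=\rho(Wv(t))_i\le\rho(Wv')_i+e(t).
$$

Its excess over $v_i'$ is then at most $(e(t)-\lambda\sigma/2)^+$. Hence $e(t)$ is nonincreasing, and every $T$ steps it falls by at least $\lambda\sigma/2$ or reaches zero.

When $\mathcal Q$ is released, $z(t)\ge z'$ holds on $\mathcal Q$ and its neighbors. Since $z'$ is self-sustaining, this inequality persists. At the end of the sweep it holds everywhere, and the proof of Theorem 2 applies. ∎
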